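# Lossless Low-Rank Compression of Swish Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank compression replaces the weight matrices of a network by products of thin matrices, and low-rank Swish networks are known to approximate Hölder functions efficiently. We ask how far the rank of a *given* network can be lowered without changing its function, when the compressed network may have any width and depth. Consider a Swish network with $d$ inputs and $L\ge2$ nonlinear layers of width $N$, whose weights lie in an explicit open dense set. We prove that the least rank is exactly $\min\{N,d+L\}$, and that at any rank $d+L\le r\le N/6$ the least depth is $(\Theta(NL/(r-d)))^{L-1}$. If we only require arbitrarily small error at a fixed network size, diverging weights bring the rank down to $d+1$. Even then, every rank below $N$ requires depth $2^{\Omega(L)}$, however large the width and the weights are.

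## 1. Introduction

Approximation theory offers one way to justify network compression: one shows that the compressed architecture still approximates a large class of functions. Li et al. (2025) did this for low-rank compression. They approximate Hölder functions by Swish networks whose nonlinear layers are separated by linear layers at most one-third as wide.

Compression, however, is applied to a particular network that has already been trained. A theorem about a Hölder ball does not say whether that network's function survives. Nor do the ranks of its weight matrices, because the same function might be computed in another way. In the architecture of Li et al., rank and width are separate resources, and the identity $\rho(z)-\rho(-z)=z$ lets Swish layers store numbers exactly. So extra width or depth might pay for a smaller rank.

In this paper, we ask for the least rank at which the function of a given Swish network can be computed, and for the depth that this costs. The width of the compressed network is never restricted. One of its layers may contain far more neurons and parameters than the whole original network, so counting them gives no lower bound.

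Our contributions are the following.

- We determine the least rank of an exact representation. It is $\min\{N,d+L\}$, so for a wide network it is governed by the depth.
- For ranks up to $N/6$, we determine the least depth of an exact representation, up to an absolute constant in the base of the exponential.
- We allow limits with diverging weights, such as those used by Li et al. to multiply. Rank $d+1$ then suffices, but lowering the rank even by one still requires depth exponential in $L$.

## 2. Related Works

### 2.1. Compression and Simulation of Networks

Zhang & Saab (2025) give error guarantees for data-driven low-rank compression. Wang et al. (2026) compress analytic networks to a width that depends on the accuracy. Lossless removal of neurons was studied by Serra et al. (2020) for ReLU networks and by Farrugia-Roberts (2023) for shallow tanh networks.

The closest earlier works restrict width instead of rank. Lu et al. (2017) proved a polynomial lower bound for simulating wide ReLU networks by narrow ones and asked whether an exponential bound holds. Vardi et al. (2022) showed that polynomial overhead suffices if the size may grow with $\log(1/\varepsilon)$. They also gave an exact simulation of width $O(d+L)$ and exponential depth. Our exact construction is a batched version of this recursive simulation. Stier (2026) studies the serialization of shallow networks.

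### 2.2. Sources of the Methods

Lemma 5.1 is an identifiability statement in the tradition of Fefferman (1994) and Vlačić & Bölcskei (2021). Our exact lower bounds adapt the pebbling arguments of Tompa (1980) and Lengauer & Tarjan (1982) to a game played with subspaces. The tradeoff in Theorem 4.2 has the same form as the latter's bound for stacks of superconcentrators.

Computing in an occupied register and then undoing the computation comes from Ben-Or & Cleve (1992). Bounding communication through mixed second derivatives goes back to Abelson (1980). To handle diverging weights, we combine Ax's theorem (1971) with transseries (van den Dries et al., 1997).

## 3. Preliminaries

### 3.1. Notations

Write $\sigma(z)=1/(1+e^{-z})$. The Swish function $\rho(z)=z\sigma(z)$ acts entrywise on vectors and satisfies
$$\rho(z)-\rho(-z)=z.\tag{1}$$
For integers $a\le b$, the interval $(a,b]$ is $\{a+1,\dots,b\}$. For a matrix $B$, the submatrix formed by the columns in $S$ is $B_S$.

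### 3.2. Low-Rank Swish Network

**Definition 3.1** (after Li et al., 2025). A network of depth $T$, width $\mathcal H$ and rank $r$ is a function $nn(x)=y_T+b'_{T+1}$, where
$$y_0=x,\qquad z_s=U_sy_{s-1}+b'_s\in\mathbb R^{\mathcal H},\qquad y_s=V_s\rho(z_s)\qquad(1\le s\le T),$$
with $y_s\in\mathbb R^r$ for $1\le s<T$ and $y_T\in\mathbb R$.

Their low-rank condition $2r<\mathcal H$ can always be met by adding unused neurons. We call the index $s$ *time*.

### 3.3. Target Network

The network to be compressed is $f(x)=W_{L+1}h_L+b_{L+1}\in\mathbb R$, where $L\ge2$ and
$$h_0=x\in\mathbb R^d,\qquad u_\ell=W_\ell h_{\ell-1}+b_\ell\in\mathbb R^N,\qquad h_\ell=\rho(u_\ell)\qquad(1\le\ell\le L).$$
We call the index $\ell$ *level*.

**Definition 3.2.** The target is *nondegenerate* if every square submatrix of $W_1,\dots,W_{L+1}$ is invertible and the entries of the first column of $W_1$ have distinct absolute values.

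This holds on an open set of parameters of full measure. An example is $(W_\ell)_{ij}=1/(i+j)$ with arbitrary biases.

**Definition 3.3.** Let $T_r(f)$ be the least depth of a rank-$r$ network, of any width, that equals $f$ on $[0,1]^d$. Let $\overline T_r(f)$ be the least $T$ such that, for some fixed $\mathcal H$, $f$ is a uniform limit on $[0,1]^d$ of networks of depth $T$, width $\mathcal H$ and rank $r$. Either value is $\infty$ if no such depth exists.

## 4. Compression Theorems for Swish Networks

Throughout, $f$ is nondegenerate.

**Theorem 4.1.** *$T_r(f)$ is finite if and only if $r\ge\min\{N,d+L\}$.*

**Theorem 4.2.** *Let $d+L\le r\le N/6$ and $\mu=N(L-1)/(r-d-1)$. Then*
$$(\mu/12)^{L-1}\le T_r(f)\le(6\mu)^{L-1}.$$

**Theorem 4.3.** *For every $r<N$,*
$$\overline T_r(f)\ge2^{L/11-2}.$$
*For every $r>d$,*
$$\overline T_r(f)<2\left(\left\lceil\frac N{r-d}\right\rceil+1\right)^{L-1}.$$

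*Remark* 4.4 (Comparison with ReLU). A nonnegative ReLU network on the cube has an exact representation of width $d+3$, whatever its depth (Hanin, 2019). So the term $L$ in the width used by Vardi et al. (2022) can be avoided there. For Swish it cannot, even when only the rank is restricted.

*Remark* 4.5 (Bounded parameters). By compactness, a limit of networks of fixed size with bounded parameters is itself such a network. Theorems 4.1 and 4.2 therefore also describe arbitrary accuracy with bounded parameters. At rank $r=N/6\ge2(d+L)$, the least depth is $2^{\Theta(L\log L)}$ with bounded parameters and $2^{\Theta(L)}$ with unbounded ones.

*Remark* 4.6 (Other gates). ReLU is the limit of $\rho(\lambda z)/\lambda$, and multiplication is a limit of four Swish neurons (Li et al., 2025, Lemma 5.5). So the lower bound in Theorem 4.3 persists if the layers may also contain these gates.

*Remark* 4.7 (Lossy compression). The lower bounds say that the best error at any fixed width, with bounded parameters in Theorems 4.1 and 4.2, is positive. They do not estimate this error. They are consistent with the results of Li et al., in which the width grows as the error decreases.

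## 5. Proof Ideas

The proofs have four steps. The details are in Appendix A.

**Step 1: treating neurons as independent symbols**

Let $\mathcal S$ be the smallest vector space of functions on $\mathbb R^d$ that contains the affine functions and is closed under $z\mapsto\rho(z)$.

**Lemma 5.1.** *Let $z_1,\dots,z_n\in\mathcal S$ be nonconstant, with $z_i\ne\pm z_j$ for $i\ne j$. Then $\rho(z_1),\dots,\rho(z_n)$ are linearly independent modulo affine functions.*

An exact representation must therefore evaluate the very neurons of $f$.

**Step 2: playing a pebble game with subspaces**

At each time, the network stores $r$ linear combinations of inputs and neurons. To evaluate a neuron of $f$, it must hold that neuron's preactivation, which involves every neuron of the previous level. We show that each level then costs one dimension, in addition to the $d$ needed for the input. Tracking how the remaining dimensions are shared among the levels gives Theorem 4.2.

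**Step 3: reusing registers with diverging weights**

A register holding $\lambda u+y$ reveals $u$ as $\lambda\to\infty$, and $y$ is recovered by subtracting $\lambda u$. So all levels can share the same registers. This gives the upper bound in Theorem 4.3.

**Step 4: bounding the depth of limits**

For limits, Step 1 is no longer available. For instance, $e^u$ can be assembled from factors computed at different times. We take the diverging weights to be transseries and construct derivations that perturb the exponentials independently. First derivatives assign to each interval of time a level $\kappa$ that it reaches. Second derivatives show that two intervals together reach little further than one.

**Lemma 5.2.** *Let $r<N$, $L\ge4$ and $T=\overline T_r(f)<\infty$. There are integers $\kappa(I)$, indexed by the nonempty intervals $I\subset(0,T]$, such that:*

1. *$\kappa((0,T])=L-2$;*
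2. *$\kappa(I)\le4$ if $|I|=1$;*
3. *$\kappa(I_1\cup I_2)\le\max\{\kappa(I_1),\kappa(I_2)\}+11$ for adjacent intervals $I_1,I_2$.*

Repeated halving gives $L-2\le4+11\lceil\log_2T\rceil$. This proves the lower bound in Theorem 4.3, which is trivial for $L<4$.

## 6. Conclusion

A nondegenerate Swish network can be compressed exactly to rank $\min\{N,d+L\}$ and no further. Diverging weights reach rank $d+1$, but no amount of width removes the exponential cost in depth. We leave open the sharp base of the exponential in Theorem 4.3, and whether limits can reach a rank below $\min\{N,d+1\}$.

## A. Technical Proofs

### A.1. Independence of Neurons

Let $R\subset\mathbb R$ be a countable field closed under $\exp$. Consider the countably many analytic functions of one variable built from constants in $R$ by field operations and $\exp$. Choose $\xi\in(0,1)$ that is not an isolated zero of any of them, and let $k$ be the field of their values at $\xi$.

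Such a function vanishes at $\xi$ only if it vanishes near $\xi$. Hence $d/dx$ induces a derivation $\partial$ of $k$. Its field of constants is $R$, as one sees by evaluating at a nearby rational number.

Ax (1971, Theorem 3) proved the following for a differential field of characteristic zero with constants $R$. If $\partial v_i/v_i=\partial z_i$ and $z_1,\dots,z_n$ are $\mathbb Q$-linearly independent modulo $R$, then $R(z_1,v_1,\dots,z_n,v_n)$ has transcendence degree at least $n+1$ over $R$. We use it with $v_i=e^{z_i}$.

Put $k_{-1}=R$, $k_0=R(\xi)$ and $k_{m+1}=k_m(e^z:z\in k_m)$, so that $k=\bigcup k_m$. Write $k_m=k_{m-1}\oplus C_m$ over $\mathbb Q$, and let $\mathcal B_m$ be a basis of $C_m$.

**Lemma A.1.** *The numbers $e^b$, $b\in\mathcal B_m$, form a transcendence basis of $k_{m+1}$ over $k_m$.*

*Proof.* The field $k_{m+1}$ is algebraic over $k_m(e^b:b\in\mathcal B_m)$. By descending through these fields, any finite subset of $\bigcup\mathcal B_m$ can be enlarged to a finite subset $\mathcal B$ whose elements are algebraic over $R(\xi,e^b:b\in\mathcal B)$. By Ax's theorem, this field has transcendence degree at least $|\mathcal B|+1$. So $\xi$ and all the $e^b$ are algebraically independent over $R$. ∎

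*Proof of Lemma 5.1.* The hypotheses survive restriction to a generic line, so let $d=1$. Suppose that $\sum c_i\rho(z_i)$ is affine, with all $c_i\ne0$. Choose $R$ to contain all constants involved, and evaluate at $\xi$. The values satisfy $z_i\notin R$ and $z_i\ne\pm z_j$.

Take the least $m$ such that all $z_i\in k_m$, and write $z_i=a_i+b_i$ with $a_i\in C_m$ and $b_i\in k_{m-1}$. Terms with $a_i=0$ lie in $k_m$. By (1), changing the sign of $z_i$ changes its term by an element of $k_m$. We thus get a nonempty sum
$$\sum_i\frac{c_iz_i}{1+e^{-b_i}e^{-a_i}}\in k_m,\qquad\text{with all }a_i>0.$$

By Lemma A.1, the map $e^{-a}\mapsto X^a$, $a\in C_m$, embeds $k_{m+1}$ in the field of Hahn series in $X$ over $k_m$ with real exponents. Expand each term as a geometric series, and let $a=\min a_i$. For a large prime $p$, the number $pa$ is an integer multiple of $a_i$ only if $a_i=a$. The coefficient of $X^{pa}$ therefore gives
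$$\sum_{i:\,a_i=a}c_iz_ie^{-pb_i}=0.$$
These $b_i$ are distinct real numbers and $c_iz_i\ne0$, so this fails for large $p$. ∎

By induction on $\ell$, Lemma 5.1 and nondegeneracy show that the functions $u_{\ell j}$ are nonconstant and distinct up to sign, and that
$$1,\quad x_i\ (i\le d),\quad h_{\ell j}\ (1\le\ell\le L,\ j\le N)\quad\text{are linearly independent.}\tag{2}$$

### A.2. The Upper Bounds

By (1), one layer of width $N+2r$ can apply any linear map to $r$ registers and add linear combinations of $N$ Swish neurons of these registers. We keep $x$ in $d$ of the registers.

*Upper bounds in Theorems 4.1 and 4.2.* Rank $N$ is attained by $f$ itself. Let $r\ge d+L$, and put $a=\lfloor(r-d-1)/(L-1)\rfloor$ and $m=\lceil N/a\rceil$. Use blocks $Z_2,\dots,Z_L$ of $a$ registers each and one output register $Z_{L+1}$, all initially zero.

For any matrix $M$, we add $Mh_\ell$ to $Z_{\ell+1}$ in at most $(2m)^{\ell-1}$ layers, starting and ending with $Z_2,\dots,Z_\ell$ equal to zero. For $\ell=1$, one layer suffices. For $\ell\ge2$, split level $\ell$ into $m$ batches of at most $a$ neurons, with weights $W^{(i)}$ and biases $b^{(i)}$. Let $M^{(i)}$ be the corresponding columns of $M$. For each batch, first add $W^{(i)}h_{\ell-1}$ to $Z_\ell$ recursively. Then use one layer to add $M^{(i)}\rho(Z_\ell+b^{(i)})$ to $Z_{\ell+1}$ and clear $Z_\ell$.

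Taking $\ell=L$ and $M=W_{L+1}$ computes $f$. In Theorem 4.2, we have $m\le2\mu+1\le3\mu$. ∎

*Upper bound in Theorem 4.3.* Write the state as $(x,y)$ with $y\in\mathbb R^{r-d}$, and put $m=\lceil N/(r-d)\rceil$. We claim that every map $(x,y)\mapsto(x,y+Mh_\ell(x))$ is a locally uniform limit of compositions of $n_\ell$ layers, where $n_1=1$ and $n_{\ell+1}=(m+1)n_\ell+m$. Thus $n_\ell=2(m+1)^{\ell-1}-1$.

The case $\ell=1$ is clear. Split level $\ell+1$ into $m$ batches of size $r-d$, padding with zeros, and put $W^{(0)}=W^{(m+1)}=0$. For $i=1,\dots,m+1$, add $\lambda(W^{(i)}-W^{(i-1)})h_\ell$ to $y$. If $i\le m$, follow this by the layer $y\mapsto y+M^{(i)}\rho(y/\lambda+b^{(i)})$. After round $i\le m$, the register holds $\lambda W^{(i)}h_\ell+y^{(i)}$, where $y^{(0)}$ is its initial value and
$$y^{(i)}=y^{(i-1)}+M^{(i)}\rho\big(W^{(i)}h_\ell+b^{(i)}+y^{(i-1)}/\lambda\big).$$
The final value is $y^{(m)}$, which tends to $y^{(0)}+Mh_{\ell+1}$ as $\lambda\to\infty$. Locally uniform limits are preserved by composition and by further limits, so the claim follows. Apply it with $\ell=L$ and $y=0$. ∎

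### A.3. Lower Bounds for Exact Representations

Let $nn=f$ have depth $T$ and rank $r<N$. By analyticity, the equality holds on $\mathbb R^d$.

Choose a representative of each pair $\pm z$ of nonconstant elements of $\mathcal S$, including all the $u_{\ell j}$. By Lemma 5.1, there is a linear map
$$\pi:\mathcal S\to\mathbb R^d\oplus(\mathbb R^N)^L$$
that sends $x_i$ and $h_{\ell j}$ to the unit vectors $\mathbf e_{0i}$ and $\mathbf e_{\ell j}$, and that kills the constants and $\rho(z)$ for every other representative $z$. Number the blocks $0,\dots,L$. Then $w_{\ell j}:=\pi(u_{\ell j})$ is row $j$ of $W_\ell$, placed in block $\ell-1$.

Let $Y_s$ be the span of the images of the entries of $y_s$. Say that neuron $(\ell,j)$ *fires* at time $s$ if an entry of $z_s$ equals $\pm u_{\ell j}$. The following rules hold, the second by (1):

- **(R1)** If $(\ell,j)$ fires at time $s$, then $w_{\ell j}\in Y_{s-1}$.
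- **(R2)** $Y_s\subset Y_{s-1}+\operatorname{span}\{\mathbf e_{\ell j}:(\ell,j)\text{ fires at time }s\}$.

We regard the output as a neuron of level $L+1$ that fires at time $T+1$. It satisfies (R1) because $nn=f$. Counts of firing neurons always refer to distinct neurons. We use nondegeneracy in the form: any $n\times m$ submatrix of a weight matrix has rank $\min\{n,m\}$.

An *$\ell$-play* on $(a,b]$ is a sequence $Y_a,\dots,Y_{b-1}$ of subspaces of the sum of blocks $0,\dots,\ell-1$, each of dimension at most $r$. It must satisfy (R1) for levels at most $\ell$ and $a<s\le b$, and (R2) with levels below $\ell$ and $a<s<b$. It is *productive* if more than $\dim Y_a$ neurons of level $\ell$ fire in $(a,b]$.

The network gives an *initial* $(L+1)$-play on $(1,T+1]$. Only level 1 can fire at time 1, so $Y_1$ has no component in block $L$.

**Reduction.** Consider an $(\ell+1)$-play containing $Y_a,\dots,Y_b$. Let $J$ be a set of level-$\ell$ neurons that do not fire in $(a,b]$, and let $\pi_J$ project onto their coordinates. By (R2), the spaces $\pi_JY_s$ decrease for $a\le s\le b$. Let $Y'_s$ be the projection of $Y_s\cap\ker\pi_J$ to the blocks below $\ell$. Both rules are inherited, so these spaces form an $\ell$-play on $(a,b]$, and
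$$\dim Y'_s\le\dim Y_s-\dim\pi_JY_s\le\dim Y_s-\dim\pi_JY_b.\tag{3}$$

**Lemma A.2.** *Take a productive $(\ell+1)$-play with $1\le\ell<L$, or the initial play with $\ell=L$. Some subinterval $(a',b']$ carries a productive $\ell$-play such that each $Y'_s$ lies in the projection of $Y_s$, and $\dim Y'_s<\dim Y_s$ for $s>a'$. If $\ell=L$, all $N$ neurons of level $L$ fire in it.*

*Proof.* Shorten the play so that a neuron of level $\ell+1$ fires at its last time $b$, and put $b'=b-1$. That neuron's row lies in $Y_{b'}$ and has no zero entry. So $\pi_JY_{b'}\ne0$ for every nonempty $J$.

Suppose that the set $J$ of all level-$\ell$ neurons that do not fire in $(a,b']$ is nonempty. This cannot happen in the initial play, where $\pi_JY_a=0$. So the play is productive, and $\pi_JY_a$ contains the restrictions of more than $\dim Y_a$ rows of $W_{\ell+1}$. Hence $\dim\pi_JY_a=|J|$. Reduce with this $J$ and $a'=a$. By (3), $\dim Y'_a\le r-|J|<N-|J|$, so the new play is productive.

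Otherwise, take the largest $a'$ such that all level-$\ell$ neurons fire in $(a',b']$. Some neuron $j$ does not fire in $(a'+1,b']$. Reduce on that interval with $J=\{j\}$, and let $Y'_{a'}$ be the projection of $Y_{a'}$. This play is productive because $N>r$.

In both cases, (3) gives the drop in dimension. ∎

**Lemma A.3.** *In a 2-play on $(a,b]$, put $Y_b=0$, and let $s\ge a$ be the first time at which $Y_s$ does not project onto block 0. The number of level-2 neurons that fire is at most*
$$\sum_{a\le i<s}(\dim Y_i-d)+\dim Y_s.$$

*Proof.* For $i<s$, the level-2 neurons firing at time $i+1$ have independent rows in the intersection of $Y_i$ with block 1. This intersection has dimension $\dim Y_i-d$.

Suppose that more than $\dim Y_s$ of them fire in $(s,b]$. Lemma A.2 gives a productive 1-play starting at some $a'\ge s$. Its spaces decrease, so $Y'_{a'}$ contains more than $\dim Y'_{a'}$ rows of $W_1$ and must be $\mathbb R^d$. Then $Y_{a'}$ projects onto block 0. By (R2), so does $Y_s$, a contradiction. ∎

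*Lower bound in Theorem 4.1.* We claim that for $2\le\ell\le L$, a productive $\ell$-play on $(a,b]$ has $\dim Y_s\ge d+\ell-1$ for some $s>a$. For $\ell=2$, the bound of Lemma A.3 would otherwise be at most $\dim Y_a$. Lemma A.2 gives the induction step. Applying Lemma A.2 to the initial play now yields $r-1\ge d+L-1$. ∎

*Lower bound in Theorem 4.2.* Put $n_0=\lceil(N-3r)/2\rceil$ and $n_1=n_0-r\ge N/12$. Consider an $\ell$-play, $2\le\ell\le L$, in which all dimensions are at most $c$ and at least $n_0$ level-$\ell$ neurons fire. We claim that $c>d$ and that its interval has length at least
$$\left(\frac{n_1(\ell-1)}{c-d}\right)^{\ell-1}.\tag{4}$$
For $\ell=2$, this follows from Lemma A.3.

Take such an $(\ell+1)$-play. Cut its interval into phases $I_1,\dots,I_p$, ending a phase as soon as at least $n_0$ level-$\ell$ neurons have fired in it. The last phase may be incomplete. By (R1), at most $r$ of these neurons fire at once, so at most $n_0+r-1$ fire in a phase. Let $J_i$ be the set of those that do not fire in $I_i$. Then $|J_i|>r$ and $|J_i\cap J_{i+1}|>r$.

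For $i<p$, let $\alpha_i$ be $\dim\pi_{J_i}Y_s$ at the last time $s$ of $I_i$. The rows of the level-$(\ell+1)$ neurons firing in $I_{i+1}$, restricted to $J_i\cap J_{i+1}$, lie in a space of dimension at most $\alpha_i\le r$. So there are at most $\alpha_i$ of them. Likewise, at most $r$ fire in $I_1$. Hence $\sum_{i<p}\alpha_i\ge n_1$.

Reduction on $I_i$ with $J_i$ gives an $\ell$-play with dimensions at most $c-\alpha_i$. By induction and the AM–GM inequality,
$$|I_i|\ge\left(\frac{n_1(\ell-1)}{c-d-\alpha_i}\right)^{\ell-1}\ge\alpha_i\,n_1^{\ell-1}\left(\frac{\ell}{c-d}\right)^{\ell}.$$
Summing over $i<p$ proves (4) for $\ell+1$.

Finally, apply Lemma A.2 to the initial play and delete the first time. What remains is an $L$-play with dimensions at most $r-1$, in which at least $N-r\ge n_0$ level-$L$ neurons fire. So (4) gives $T\ge(\mu/12)^{L-1}$. ∎

### A.4. Differentiating a Limit of Networks

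Assume the hypotheses of Lemma 5.2. Restricting to the first coordinate axis preserves them, so let $d=1$.

**Transseries.** For a field $k\subset\mathbb R$ closed under $\exp$, define $\mathbb E(k)=\bigcup E_m$ as follows. Put $E_{-1}=k$, and let $E_0$ be the field of Hahn series over $k$ with monomials $\tau^c$, $c\in\mathbb R$, where $\tau$ is infinitely large. Split $E_m=A_m\oplus E_{m-1}\oplus\mathfrak o_m$ according to whether monomials are larger than, equal to, or smaller than 1. Let $E_{m+1}$ be the field of Hahn series over $E_m$ with monomials $e^a$, $a\in A_m$.

The exponential is the usual one on $k$, the monomial $e^a$ on $A_m$, and the Taylor series on $\mathfrak o_m$. The infinitesimals form $\mathfrak o=\bigoplus\mathfrak o_m$. The finite elements form $k\oplus\mathfrak o$, and the standard part $\operatorname{st}$ is their projection to $k$.

We use two facts about the field $\mathbb T$ of transseries (van den Dries et al., 1997; Aschenbrenner et al., 2017, Appendix A).

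- $\mathbb T$ is an elementary extension of the real exponential field.
- Any finite subset of $\mathbb T$ is moved into $\mathbb E(\mathbb R)$ by an automorphism of this exponential field that fixes $\mathbb R$, namely an iterated upward shift.

Every series in $\mathbb E(\mathbb R)$ has countable support, because no $E_m$ contains a strictly monotone sequence $(f_\alpha)_{\alpha<\omega_1}$. Indeed, suppose inductively that its coefficient field and monomial group contain none. The leading monomial of $f_\beta-f_\alpha$ would stabilize first in $\beta$ and then in $\alpha$. Its coefficients in the $f_\alpha$ would be eventually monotone without stabilizing, a contradiction.

Approximability within every $\varepsilon>0$ by a fixed architecture is a first-order statement. So there are weights and biases in $\mathbb E(\mathbb R)$ for which $nn(x)-f(x)$ is infinitesimal for all real $x\in[0,1]$. They lie in $\mathbb E(R)$ for a countable field $R$ that is closed under $\exp$ and contains the parameters of $f$.

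Choose $\xi$ and $k$ as in A.1. From now on, both networks are evaluated at $\xi$, in the field $\mathbb E=\mathbb E(k)$. Put $\mathcal N=\mathbb E(R)+\mathfrak o$. Then $\mathcal N\cap k=R$ and $y_T-f\in\mathcal N$.

**Lemma A.4.** *Let $t:\mathbb E\to\mathbb Q$ be $\mathbb Q$-linear and zero on $\mathcal N$. There is a derivation $D$ of $\mathbb E$ that kills $\mathbb E(R)$ and $\xi$, preserves $k$ and $\mathfrak o$, and satisfies*
$$De^z=e^z\,(Dz+t(z))\qquad(z\in\mathbb E).\tag{5}$$

*Proof.* Put $D=0$ on $k_0$. By Lemma A.1, we can extend $D$ from $k_m$ to $k_{m+1}$ by imposing (5) on $\mathcal B_m$. The map $z\mapsto De^z/e^z-Dz-t(z)$ is $\mathbb Q$-linear, so (5) holds on $k$.

Extend $D$ coefficientwise to $E_0$, and from $E_m$ to $E_{m+1}$ by
$$D\sum_af_ae^a=\sum_a\big(Df_a+f_a(Da+t(a))\big)e^a.$$
Supports do not grow, so $D$ is well defined and preserves $\mathfrak o$. It is a derivation because $Da+t(a)$ is additive in $a$, and it kills $\mathbb E(R)$ by induction. Identity (5) holds on $A_m$ by definition and on $\mathfrak o_m$ by termwise differentiation. By additivity, it holds on $\mathbb E$. ∎

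Let $\Lambda$ be the $\mathbb Q$-span of all entries of the $u_\ell$ and $z_s$. Choose forms $t_1,\dots,t_n$ as in Lemma A.4 whose common kernel in $\Lambda$ is $\Lambda\cap\mathcal N$, with derivations $D_1,\dots,D_n$. Write
$$t(z)=(t_i(z))_i,\qquad\nabla z=(D_iz)_i,\qquad\nabla^2z=(D_iD_jz)_{ij}.$$
Elements of $\mathcal N$ have infinitesimal first and second derivatives. With $t=t(z)$, identity (5) gives
$$\nabla\rho(z)=\rho'(z)\nabla z+z\sigma'(z)\,t,\tag{6}$$
$$\begin{aligned}\nabla^2\rho(z)={}&\rho'(z)\nabla^2z+\rho''(z)\,\nabla z\otimes\nabla z+z\sigma''(z)\,t\otimes t\\&+\big(\sigma'(z)+z\sigma''(z)\big)(\nabla z\otimes t+t\otimes\nabla z).\end{aligned}\tag{7}$$

**The target.** Let $F_\ell\subset k^n$ be the span of the $t(u_{ij})$ with $i\le\ell$. A rational combination of the $u_{ij}$ with $t=0$ lies in $R$, so it comes from a constant function. By (2), for $\ell\ge2$ the vectors $t(u_{\ell j})$ therefore form a basis of $F_\ell/F_{\ell-1}$, which we identify with $k^N$. For a subspace $P\subset k^n$, let $\operatorname{gr}_\ell P$ be the image of $P\cap F_\ell$ in this quotient.

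By (6) and (7), $\nabla u_{\ell j}\in F_{\ell-1}$ and $\nabla^2u_{\ell j}\in F_{\ell-1}\otimes F_{\ell-1}$. Put
$$\Gamma_\ell=\operatorname{diag}\big(u_{\ell j}\sigma'(u_{\ell j})\big)_j,\qquad\gamma_{\ell j}=u_{\ell j}\sigma''(u_{\ell j}).$$
The diagonal entries and the $\gamma_{\ell j}$ are nonzero because $u_{\ell j}\ne0$. The $j$th diagonal entry has gradient $\gamma_{\ell j}t(u_{\ell j})$ modulo $F_{\ell-1}$. For $\ell\ge2$ these gradients are linearly independent, so the diagonal entries of $\Gamma_\ell$ are algebraically independent over $R$.

**Standard parts of subspaces.** For a subspace $G\subset\mathbb E^n$, let $\overline G\subset k^n$ consist of the standard parts of its finite vectors. Multiply a basis matrix of $G$ by the inverse of its maximal square submatrix of largest absolute determinant. By Cramer's rule, the result has finite entries and contains an identity matrix. Its standard part is thus a basis matrix of $\overline G$. Hence $\dim_k\overline G=\dim_{\mathbb E}G$, and consequently $\overline{G^\perp}=\overline G^{\,\perp}$.

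### A.5. Proof of Lemma 5.2

Fix $I=(a,b]$. Let $\Lambda_I$ be the $\mathbb Q$-span of the entries of $z_s$, $s\in I$, and let $M_I$ be the $k$-span of $t(\Lambda_I)$. Let $G_I$ be the $\mathbb E$-span of $M_I$ and the gradients of the entries of $y_a$. Induction with (6) and (7) shows that, for $z\in\Lambda_I$ and for every entry $z$ of $y_b$,
$$\nabla z\in G_I,\qquad\nabla^2z\in G_I\otimes G_I+\operatorname{span}_{\mathbb E}\{\nabla^2y_{a,i}\}_i.\tag{8}$$

For $2\le\ell\le L$, define
$$K_\ell=\operatorname{gr}_\ell M_I,\qquad q_\ell=\dim K_\ell,\qquad g_\ell=\dim\operatorname{gr}_\ell\overline{G_I},\qquad\eta_\ell=g_\ell-q_\ell\ge0.$$
The space $M_I$ has codimension at most $r$ in $\overline{G_I}$. So $\eta:=\sum\eta_\ell\le r$. If $a=0$, then $\eta=0$, because $\nabla\xi=0$.

The spaces $M_I$, $F_\ell$ and $K_\ell$ are defined over $\mathbb Q$. For $2\le\ell<L$ and a rational row vector $v\in K_{\ell+1}$, there is therefore $z_v\in\Lambda_I$ that equals, modulo $\mathcal N$, the sum of $vu_{\ell+1}$ and a rational combination of the $u_{ij}$ with $i\le\ell$. Its derivatives are finite, and
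$$\operatorname{st}\nabla z_v\in F_\ell\quad\text{has class}\quad vW_{\ell+1}\Gamma_\ell\quad\text{in }F_\ell/F_{\ell-1}.\tag{9}$$
Moreover, $\operatorname{st}\nabla^2z_v\in F_\ell\otimes F_\ell$. For $p,p'\perp F_{\ell-1}$, write $p_{(j)}=\langle p,t(u_{\ell j})\rangle$. Then (7) gives
$$(\operatorname{st}\nabla^2z_v)(p,p')=\sum_j(vW_{\ell+1})_j\,\gamma_{\ell j}\,p_{(j)}p'_{(j)}.\tag{10}$$

**Lemma A.5.** *There is an integer $\kappa=\kappa(I)$ with $1\le\kappa\le L-2$ such that*
$$\sum_{\ell=2}^{\kappa}(N-q_\ell)\le2\eta,\qquad\sum_{\ell=\kappa+3}^{L}g_\ell\le3\eta.$$

*Proof.* Let $2\le\ell<L$. Let $B$ be a rational basis matrix of $K_{\ell+1}$ multiplied by $W_{\ell+1}$, and let $C$ be a rational basis matrix of $K_\ell^\perp$. By (8) and (9), the rows of $B\Gamma_\ell$ lie in $\operatorname{gr}_\ell\overline{G_I}$. Hence $\operatorname{rank}(B\Gamma_\ell C^\top)\le\eta_\ell$.

The entries of $B$ and $C$ lie in $R$, and the diagonal entries of $\Gamma_\ell$ are algebraically independent over $R$. By the Cauchy–Binet formula, this rank is the largest size of a set of columns that is independent in both $B$ and $C$. By the matroid intersection theorem (Edmonds, 1970), it equals $\min_S(\operatorname{rank}B_{S^c}+\operatorname{rank}C_S)$.

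Let $S_\ell$ attain the minimum, and call the two ranks $\alpha_\ell$ and $\beta_\ell$. Then $K_\ell\cap k^{S_\ell}$ has codimension $\beta_\ell$ in $k^{S_\ell}$, and
$$\alpha_\ell+\beta_\ell\le\eta_\ell,\qquad q_\ell\ge|S_\ell|-\beta_\ell,\qquad q_{\ell+1}\le|S_\ell|+\alpha_\ell.\tag{11}$$

For $2\le\ell\le L-2$, the submatrix of $W_{\ell+1}$ with rows $S_{\ell+1}$ and columns $S_\ell^c$ has rank
$$m_\ell=\min\{|S_{\ell+1}|,\,N-|S_\ell|\}.$$
Restricting it to row vectors in $K_{\ell+1}$ lowers this rank by at most $\beta_{\ell+1}$. So $m_\ell\le\alpha_\ell+\beta_{\ell+1}$, and $\sum m_\ell\le\eta<N$.

Call $\ell$ *linked* if $|S_\ell|+|S_{\ell+1}|\ge N$. If $\ell\ge3$ were linked and $\ell-1$ were not, we would have $m_\ell+m_{\ell-1}=(N-|S_\ell|)+|S_\ell|=N$. So the linked levels are $2,\dots,\kappa$ for some $\kappa$, where $\kappa=1$ if there are none. By (11),
$$N-q_\ell\le m_\ell+\beta_\ell\quad(2\le\ell\le\kappa),\qquad g_{\ell+2}\le m_\ell+\alpha_{\ell+1}+\eta_{\ell+2}\quad(\kappa<\ell\le L-2).$$
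Summing proves the lemma. ∎

**Lemma A.6.** *If $I$ is the union of $I_1=(a,c]$ and $I_2=(c,b]$, then*
$$\sum_{\ell=2}^{L-1}\max\{0,\ q_{\ell+1}(I)-g_\ell(I_1)-g_\ell(I_2)\}\le r.$$

*Proof.* Write $G_i=G_{I_i}$. Apply (8) to both intervals, including the entries of $y_c$ for $I_1$. For every $z\in\Lambda_I$, this gives
$$\nabla^2z\in G_1\otimes G_1+G_2\otimes G_2+\operatorname{span}_{\mathbb E}\{\nabla^2y_{a,i}\}_i.$$
Let $Q_i$ be a basis matrix of $G_i^\perp$ with finite entries whose standard part is a basis matrix of $\overline{G_i}^{\,\perp}$. All the matrices $Q_1(\nabla^2z)Q_2^\top$ lie in one $\mathbb E$-space of dimension at most $r$. Taking standard parts, the restrictions of all the forms $\operatorname{st}\nabla^2z_v$ to $\overline{G_1}^{\,\perp}\times\overline{G_2}^{\,\perp}$ lie in one $k$-space $P$ of dimension at most $r$.

Let $P_\ell\subset P$ consist of the forms that vanish when both arguments are orthogonal to $F_\ell$. Then $P_{\ell-1}\subset P_\ell$, and the forms with $v\in K_{\ell+1}(I)$ lie in $P_\ell$.

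As $p$ ranges over $(\overline{G_i}+F_{\ell-1})^\perp$, the vector $(p_{(j)})_j$ ranges over $X_i=(\operatorname{gr}_\ell\overline{G_i})^\perp$. This space has codimension $g_\ell(I_i)$ in $k^N$. By (10), $\dim P_\ell/P_{\ell-1}$ is at least the rank of the map
$$K_{\ell+1}(I)W_{\ell+1}\ni w\ \longmapsto\ \operatorname{diag}(w_j\gamma_{\ell j})\big|_{X_1\times X_2}.$$

A bilinear form that vanishes on $X_1\times X_2$ has rank at most $g:=g_\ell(I_1)+g_\ell(I_2)$. So every $w$ in the kernel has at most $g$ nonzero entries, and the kernel has dimension at most $g$. Thus $\dim P_\ell/P_{\ell-1}\ge q_{\ell+1}(I)-g$. Sum over $\ell$. ∎

*Proof of Lemma 5.2.* We use the integers $\kappa(I)$ of Lemma A.5.

1. For $I=(0,T]$, we have $\eta=0$. The vector $\nabla f=\operatorname{st}\nabla y_T$ lies in $\overline{G_I}\cap F_L$ and has class $W_{L+1}\Gamma_L\ne0$. So $g_L>0$, and Lemma A.5 forces $\kappa=L-2$.

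2. If $I=(a,a+1]$, the gradients of all elements of $\Lambda_I$ lie in the $\mathbb E$-span of the $\nabla y_{a,i}$. This span has dimension at most $r$, so (9) gives $\sum_{\ell\ge3}q_\ell\le r$. Lemma A.5 then gives $(\kappa-2)N\le3r<3N$, and so $\kappa\le4$.

3. Put $I=I_1\cup I_2$, $\kappa^*=\max_i\kappa(I_i)$ and $m=\kappa(I)-\kappa^*-3$. If $m\ge1$, sum over the $m$ levels $\kappa^*+3\le\ell\le\kappa(I)-1$. Lemmas A.5 and A.6 give
$$mN-2r\le\sum_\ell q_{\ell+1}(I)\le r+3r+3r.$$
Since $r<N$, we get $m\le8$, that is, $\kappa(I)\le\kappa^*+11$. ∎
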